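# Replay-HyPO: The Optimal Price of Adaptivity in Private Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search over $K$ hyperparameter candidates can be made differentially private at two to three times the privacy cost of one training run, but it needs about $K$ runs to find a rare good candidate. Adaptive tuners can be exponentially faster. Existing black-box methods either pay for their adaptive decisions by composition or keep them within a constant factor of random search. We determine the optimal trade-off between privacy and training runs. It is governed by the tuner's *footprint* $F$, the number of candidates that training noise can lead it to on the actual dataset. Our framework, Replay-HyPO, matches the score of any tuner whose runs are $\varepsilon$-DP, with total privacy cost $c\varepsilon$ for any fixed $c>2$, using $F(K/F)^{2/c}$ runs up to a factor $K^{o(1)}$. We prove a matching lower bound for all black-box methods. For runs satisfying concentrated DP, we obtain the asymptotically optimal privacy cost, including its leading constant. The privacy guarantees require no assumption on the landscape and do not depend on the number of rounds of adaptivity.

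## 1 Introduction

A model trained with differential privacy (DP) [4, 5] is usually the best of many trial runs. Its hyperparameters therefore depend on the private data, and a complete privacy guarantee must cover the hyperparameter optimization (HPO) that produced them.

For random search this is well understood. If each run is $\varepsilon$-DP, releasing the best of a suitably random number of runs costs little more than $2\varepsilon$ [2, 3]. Without privacy constraints, however, large spaces are searched adaptively, for example by Bayesian optimization or branch and bound. On a structured landscape these methods can find the best of $K$ candidates in $\operatorname{polylog}K$ runs.

Wang, Gao, Zhang, Su and Shen [1] introduced DP-HyPO to permit such adaptivity. It allows any proposal density that stays between $C_{\min}$ and $C_{\max}$ times a public prior, at privacy cost

$$(2+\theta)\big(\varepsilon+\log(C_{\max}/C_{\min})\big).\tag{1.1}$$

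Here $\theta$ is a parameter of the random number of runs. A budget of $c\varepsilon$ in (1.1) forces $C_{\max}\le e^{c\varepsilon}$. Under a uniform prior, a single good candidate then still takes $\Omega(Ke^{-c\varepsilon})$ runs to find. This leaves a basic question open: *how much of the speed of an adaptive tuner can be kept at a given privacy cost?* We answer it with matching upper and lower bounds.

### 1.1 Our Contributions

- **We give a conversion that applies to every adaptive tuner and has a utility guarantee.** Replay-HyPO is private on every dataset. It matches the tuner's score whenever the footprint is below a chosen cap $F$ (Theorems 1 and 2).

- **We determine the optimal trade-off under pure DP.** At privacy cost $c\varepsilon$, the optimal number of runs is $F(K/F)^{2/c}$ up to a factor $K^{o(1)}$ (Corollary 4). For a tuner with polylogarithmic footprint, the $3\varepsilon$ spent by the random search of [2] suffices with $K^{2/3+o(1)}$ runs. At cost $O(\varepsilon\log K)$, the number drops to $O(F\log F)$.

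- **We determine the leading constant under concentrated DP.** With $N$ runs that are each $\rho$-zCDP, the optimal $(\varepsilon',\delta)$ guarantee is
$$\varepsilon'=(2+o(1))\sqrt\rho\;\frac{\log\min\{K,1/\delta\}}{\sqrt{\log N}}$$
in the regime of Corollary 5. The search space may be countably infinite.

- **We show that the footprint cannot be replaced by the tuner's number of runs** (Theorem 6). We also bound it for sampling-based tuners and for Gaussian process branch and bound (Propositions 7 and 8).

## 2 Preliminaries

### 2.1 Differential Privacy and Hyperparameter Optimization

Two datasets are neighbors if they differ in one record. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(D)\in E]\le e^\varepsilon\,\mathbb P[M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$. We write $\varepsilon$-DP when $\delta=0$. It is $\rho$-zCDP [6] if the Rényi divergence satisfies $\mathrm D_\alpha(M(D)\|M(D'))\le\rho\alpha$ for all neighbors and all $\alpha>1$. This is the guarantee of gradient descent with Gaussian noise.

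Let $\Lambda$ be a countable set of candidates and $K=|\Lambda|$. A *run* of $\lambda\in\Lambda$ is an independent sample from a base algorithm $M_\lambda(D)$. It contains $\lambda$, a model and a real score $q$. The set $\mathcal Y$ of outputs is countable and is totally ordered by score, with ties broken in a fixed way. The failure symbol $\bot$ has score $-\infty$. An *instance* is a family $(M_\lambda)$ together with a dataset. As in [1, 2, 3], only the final output is released, and the number of runs stays secret.

A *tuner* $\mathcal A$ draws a random seed. Given the seed and its history of pairs $(\lambda,q)$, it either runs a new candidate or stops. It stops after finitely many steps, and $q_{\mathcal A}$ denotes the best score it has seen. Repeated runs of one setting are modeled by listing copies of that setting in $\Lambda$.

**Definition (Footprint).** Fix the seed and a set of scores $Q_\lambda$ for every candidate. The *footprint* is the set of candidates that $\mathcal A$ proposes in at least one execution in which every earlier candidate $\lambda$ was answered with a score in $Q_\lambda$. We write $R_H$ for the footprint when $Q_\lambda$ consists of the scores of $\mathrm{Poisson}(H)$ runs of $\lambda$. We write $R_\infty$ when $Q_\lambda$ contains every score of positive probability.

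Thus $R_H\subseteq R_\infty\subseteq\Lambda$. The footprint refers only to the actual dataset, and it counts candidates rather than execution paths. If noise never changes a decision of the tuner, its size is the number of runs.

### 2.2 Related Work

Liu and Talwar [2] introduced private selection from private candidates and raised the question of adaptive tuners. Papernot and Steinke [3] improved the privacy factor and gave Rényi bounds. Further selection and testing primitives appear in [8, 9, 10]. These can be chained, but the cost grows with the number of selections or positive tests. The bound (1.1) was recently extended to approximate DP [11], with the same density-ratio term. Private Bayesian optimization has also been studied under assumptions on the validation objective [12, 13], which our privacy analysis does not need.

We use several earlier ideas. Our selection step is the negative binomial search of [3] with unequal weights. Chaturvedi, Henzinger and Upadhyay [14] use Poisson numbers of runs for private testing, where an exponent close to $2/c$ appears in the accuracy. Exponential races and their couplings underlie the Poisson functional representation [16] and its private version [17]. Our weights are in the spirit of inverse sensitivity [18], and our alarm is in the spirit of propose-test-release [19]. The lower bound builds on the factor-two packing argument of [2] and on Talwar's method of hiding a rare outcome from an algorithm with few runs [15]. Talwar's trade-off concerns the failure probability of repetition and selection.

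## 3 Replay-HyPO: General Framework for Private Adaptive Optimization

The path of an adaptive tuner can change completely when one record changes. We therefore look for a more stable quantity. We give the training runs random timestamps, replay the tuner on all scores stamped before time $t$, and record the first time at which each candidate becomes reachable.

Under a suitable coupling, changing one record multiplies the first timestamp of each score by at most $e^{\pm\varepsilon}$. A reaching time is a minimum over paths of a maximum of timestamps. It therefore changes by at most the same factor, however long the paths are. We use these times to weight a random search.

### 3.1 Replay-HyPO Framework

Fix the seed. For a finite set $O$ of pairs $(\lambda,q)$, let $\Gamma(O)$ be the set of candidates that $\mathcal A$ proposes after some history contained in $O$. We call $\Gamma$ the *replay rule*.

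> **Framework 1: Replay-HyPO.**
> The parameters are integers $F,k\ge1$, a horizon $H$, a nondecreasing penalty $\psi:[0,\infty)\to[0,\infty)$, and $A,\theta,b>0$.
>
> *Exploration.*
> 1. Draw the seed. Set $V=\emptyset$ and start a clock at $t=0$. Let $O(t)$ denote the pairs $(\lambda,q)$ with $\lambda\in V$ such that at least $k$ runs of $\lambda$ with timestamp at most $t$ have score $q$.
> 2. While $\Gamma(O(t))\not\subseteq V$, *request* the first $\lambda\in\Gamma(O(t))\setminus V$ in a fixed order. If $|V|=F$, go to step 4. Otherwise *open* $\lambda$: add it to $V$, set $g(\lambda)=t$, and make $\mathrm{Poisson}(H)$ runs of it with independent uniform timestamps in $[0,H]$.
> 3. If $t<H$, advance the clock to the next timestamp, or to $H$ if there is none, and return to step 2.
> 4. Set $s=t$, and set $g(\lambda)=s$ for all $\lambda\notin V$.
>
> *Selection.*
>
> 5. Set $w(\lambda)=e^{-\psi(g(\lambda))}$ and $a=Ae^{-\psi(s)}$. Draw $\tau$ from the Gamma distribution with shape $\theta$ and scale $b$.
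> 6. With probability $1-e^{-\tau a}$, raise an *alarm* and output $\bot$. Otherwise make $\mathrm{Poisson}(\tau w(\lambda))$ fresh runs of each $\lambda$ and output the best, or $\bot$ if there are none.

The alarm keeps the number of runs small when exploration hits the cap early. The *truncated* version sets $w(\lambda)=0$ whenever $g(\lambda)=s$, and so also applies to infinite $\Lambda$.

Throughout, $\beta\in(0,1/2]$, $\theta\in(0,1]$ and $b=\beta^{-1-1/\theta}$. Our utility guarantee states that for every instance and every $q$,

$$\mathbb P[\text{output score}\ge q]\ \ge\ \mathbb P[q_{\mathcal A}\ge q]-4\beta-\mathbb P[|R_H|>F].\tag{3.1}$$

**Theorem 1.** *Let $K<\infty$, $\kappa\ge0$ and $m>1$. Set*
$$k=1,\quad t_0=\log\frac F\beta,\quad H=mt_0,\quad \psi(t)=\kappa\log\max\Big\{1,\frac t{t_0}\Big\},\quad A=\frac{\beta m^\kappa}{\theta b}.$$
*If every $M_\lambda$ is $\varepsilon$-DP, then Replay-HyPO is $(2+\theta)(1+\kappa)\varepsilon$-DP for every tuner. It satisfies (3.1), and on every instance its expected number of runs is at most*
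$$Fm\log(F/\beta)+\theta bF+(\theta b/\beta)\,Km^{-\kappa}.$$

The weights can differ by a factor of $m^\kappa$, which may be polynomial in $K$. Where (1.1) would charge $\kappa\log m$ for this ratio, Theorem 1 charges $\kappa\varepsilon$. Taking $\kappa=0$ gives uniform weights and recovers the bound $(2+\theta)\varepsilon$ of [3].

Under concentrated DP, the stable quantity is the square root of the logarithm of the reaching time.

**Theorem 2.** *Suppose that scores take at most $S$ values, and let $\delta\in(0,1)$. Let $k$ be the least positive integer with $k!\ge2FH/\delta$, put $t_0=FSk/\beta$, and assume $H>t_0$. Set*
$$A=\min\Big\{K,\frac F\delta\Big\},\qquad \kappa=\frac{\log(\theta bA/\beta)}{\sqrt{\log H}-\sqrt{\log t_0}},\qquad \psi(t)=\kappa\Big(\sqrt{\log\max\{t,t_0\}}-\sqrt{\log t_0}\Big).$$
*Use the truncated version if $K>F/\delta$. If every $M_\lambda$ is $\rho$-zCDP, then Replay-HyPO is $(\varepsilon',4e^{\varepsilon'}\delta)$-DP for every tuner, where*
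$$\varepsilon'=\varepsilon_0+(2+\theta)\kappa\sqrt\rho,\qquad \varepsilon_0=\rho+6\sqrt{\rho\log\big((3+bF)/\delta\big)}.$$
*It satisfies (3.1), and on every instance its expected number of runs is at most $FH+\theta bF+1$.*

Here $\varepsilon_0$ pays for non-adaptive random search, and the second term pays for adaptivity. The main step in both proofs is Lemma A.2, on the stability of reaching times. All proofs are in the appendices.

### 3.2 Optimality of the Framework

A *black-box procedure* accesses the instance only through runs, and outputs one of its runs or $\bot$. It is an *$(F,N)$-emulator* of $\mathcal A$ if both of the following hold.

- It makes at most $N$ runs in expectation on every instance.
- On every instance where $|R_\infty|\le F$ for all seeds, it satisfies $\mathbb P[\text{output score}\ge q]\ge\mathbb P[q_{\mathcal A}\ge q]-1/4$ for all $q$.

An emulator may be designed for one particular tuner. Its privacy guarantee must hold for all base algorithms of the stated type and all dataset sizes.

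**Theorem 3.** *Let $\ell\ge1$ be an integer, $r=\lceil\log_2(20F)\rceil$ and $J=\lfloor F/(\ell r+8)\rfloor$. Assume $J\ge1$ and $2^\ell F\le K$. There is a tuner, using four score values, such that every $(\varepsilon',\delta)$-DP $(F,N)$-emulator of it has $N\ge J$ and*
$$e^{n\varepsilon'}\big(2^{-\ell}+n\delta\big)\ge\frac12,$$
*where*
$$n=\Big\lceil\frac{\log(6N/J)}{2\varepsilon}\Big\rceil\ \text{ for $\varepsilon$-DP runs},\qquad n=\Big\lceil\frac{\sqrt{\log(6N/J)}}{2\sqrt\rho}\Big\rceil\ \text{ for $\rho$-zCDP runs}.$$

Combining the upper and lower bounds gives our two main conclusions.

**Corollary 4.** *Fix $c>2$ and let $0<\varepsilon\le1$. Let $N^*$ be the infimum of the $N$ such that every tuner on $K$ candidates has an $(F,N)$-emulator that is $c\varepsilon$-DP for $\varepsilon$-DP runs. For large $K$ and $\log^3K\le F\le K/2$,*
$$\Omega\Big(\frac1{\log^2K}\Big)\ \le\ \frac{N^*}{F\,(K/F)^{2/c}}\ \le\ e^{O(\sqrt{\log K})}.$$

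**Corollary 5.** *Let scores take at most $S\ge4$ values. Let $\varepsilon^*$ be the infimum of the $\varepsilon'$ such that every tuner on $K\le\infty$ candidates has an $(F,N)$-emulator that is $(\varepsilon',\delta)$-DP for $\rho$-zCDP runs. Put $L=\log\min\{K,1/\delta\}$. Suppose that $L\to\infty$ with*
$$\log\tfrac1\delta=O(L),\quad F\ge L^3,\quad\log(FS)=o(\log N),\quad\log N=o(L),\quad\frac{\sqrt\rho\,L}{\sqrt{\log N}}=\Theta(1).$$
*Then $\varepsilon^*=(2+o(1))\sqrt\rho\,L/\sqrt{\log N}$.*

In this regime the final privacy cost is of constant order, and the budget of runs lies well above the footprint and well below exhaustive search.

One might hope to replace $F$ by the number of runs that the tuner actually makes. This is impossible, even for two rounds of adaptivity.

**Theorem 6.** *Let $K_0\ge2$ and $T\ge50\log(10K_0)$. There is a two-round tuner that makes $T+1$ runs on $K=T+K_0$ candidates and has the following property. Every $(K,N)$-emulator of it that is $(\varepsilon',\delta)$-DP for $\varepsilon$-DP runs satisfies*
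$$e^{n\varepsilon'}\Big(\frac N{K_0}+n\delta\Big)\ge\frac12,\qquad n=\Big\lceil\frac1\varepsilon\sqrt{\frac{50\log(10K_0)}T}\Big\rceil.$$

For example, take $\delta=0$, $\varepsilon'=c\varepsilon\le1$ with $c\ge1$, and $T=\lceil50c^2\log(10K_0)\rceil$. Then $n\varepsilon'\le2$, so $N\ge K_0/(2e^2)$. A tuner with logarithmically many runs can thus require essentially exhaustive search when its footprint is large.

### 3.3 Practical Recipe to Privatize HPO Algorithms

**Monotone rules.** Enumerating all histories uses no additional training runs, but it may be computationally expensive. It can be avoided as follows. A *rule* is a map $\Gamma$, possibly depending on the seed, from finite sets of pairs to finite sets of candidates, such that $O\subseteq O'$ implies $\Gamma(O)\subseteq\Gamma(O')$. It *covers* $\mathcal A$ if the candidate proposed after each history $h$ lies in $\Gamma(h)$. Its footprint is the smallest set $U$ such that $\Gamma(O)\subseteq U$ for all finite $O\subseteq\{(\lambda,q):\lambda\in U,\ q\in Q_\lambda\}$.

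For the replay rule this agrees with the earlier definition. We prove Theorems 1 and 2 for every covering rule, with $R_H$ denoting the footprint of that rule.

**Sampling-based tuners.** Suppose that, as in [1], step $j\le T$ draws a setting from a distribution $\pi_j(\cdot\mid h)$ on a finite set. Treat the pairs (step, setting) as the candidates. Let the seed consist of independent standard exponentials $E_{j,\lambda}$, and implement each draw as $\arg\min_\lambda E_{j,\lambda}/\pi_j(\lambda\mid h)$.

**Proposition 7.** *Let scores take at most $S$ values, and suppose that a run of $\lambda$ has score outside $Q_\lambda$ with probability at most $\zeta$. Suppose that there are distributions $\bar\pi_j$ with $\pi_j(\cdot\mid h)\le C\bar\pi_j$ for every history whose scores lie in the sets $Q_\lambda$. If $F\ge CT(T\log S+\log(T/\beta))/\beta$, then*
$$\mathbb P[|R_H|>F]\le2\beta+FH\zeta.$$

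DP-HyPO requires a density bound relative to a public prior, on all datasets. Here $\bar\pi_j$ may be unknown and may depend arbitrarily on the private data. The bound is needed only on the actual dataset, and only for utility.

## 4 Application: Replay-HyPO with Gaussian Process

We apply the framework to optimistic branch and bound [20] with Gaussian process confidence bounds, in the spirit of [21].

### 4.1 Algorithm Description

Let $\Lambda$ be finite and fix a strictly positive definite kernel on it. Partition $\Lambda$ recursively into a tree of cells whose leaves are single candidates. Each cell $v$ has a nonempty design $X_v\subseteq\Lambda$, and the design of a leaf is the leaf itself.

Given scores $q_x$ on $X_v$, the noiseless Gaussian process posterior has mean $\mu_v(\lambda)=\sum_{x\in X_v}\omega_{v,x}(\lambda)q_x$ and standard deviation $\sigma_v(\lambda)$. For parameters $B_f$ and $\eta$, define

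$$e_v=\max_{\lambda\in v}\Big(B_f\sigma_v(\lambda)+\eta\sum_{x\in X_v}|\omega_{v,x}(\lambda)|\Big),\qquad u_v=e_v+\max_{\lambda\in v}\mu_v(\lambda).$$

The tuner keeps a frontier of cells, initially the root. It runs all design points of the frontier that it has not yet run, and picks the frontier cell with the largest $u_v$. It stops if this cell is a leaf, and otherwise replaces the cell by its children.

We now define a rule. Given $O$, let $u_v^+(O)$ and $u_v^-(O)$ be obtained from $u_v$ by replacing each $\mu_v(\lambda)$ with its maximum and minimum, respectively, over choices of one score from $O$ per design point. If some design point has no score, set $u_v^+=-\infty$ and $u_v^-=+\infty$. Put

$$z(O)=\max_{\lambda\in\Lambda}\min_{v\ni\lambda}u_v^-(O).$$

Let $\Gamma(O)$ be the union of the designs of those cells whose strict ancestors $v$ all satisfy $u_v^+(O)\ge z(O)$. Since $\mu_v$ is linear in the scores, this rule is computable in time polynomial in $K$ and $|O|$.

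### 4.2 Utility Guarantee

**Proposition 8.** *Suppose that on the actual dataset there is a function $f$ of RKHS norm at most $B_f$ such that each run satisfies $|q-f(\lambda)|\le\eta$, except with probability $\zeta$. Write $f_v^*=\max_{\lambda\in v}f(\lambda)$ and $f^*=\max_\Lambda f$. Let $U$ be the union of the designs of the root and of the children of all cells with $f_v^*+2e_v\ge f^*$.*

*If $F\ge|U|$, then Replay-HyPO with this rule, in the setting of Theorem 1 or 2, outputs a score of at least $f^*-\eta$ with probability at least $1-4\beta-|U|(H+1)\zeta$.*

The set $U$ is the one that appears in the usual analysis of non-private branch and bound. Consider a dyadic grid in fixed dimension $d$, with designs of bounded size and $\zeta\le K^{-2}$. Suppose that $O(2^{jd_*})$ cells at depth $j$ satisfy $f_v^*+2e_v\ge f^*$, where $d_*<d$ is the near-optimality dimension. Then $|U|=O(K^{d_*/d}\log K)$, and privacy cost $c\varepsilon$ is attained with

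$$K^{\frac{d_*}d+\frac2c\left(1-\frac{d_*}d\right)+o(1)}$$

runs. If the Gaussian process model is wrong, or $F$ is set too low, the privacy guarantee and the bound on runs still hold.

## 5 Conclusion

Adaptive HPO can be polynomially faster than random search at a constant privacy factor, and exponentially faster at a logarithmic one. The optimal black-box trade-off is $F(K/F)^{2/c}$ runs at factor $c$, and Replay-HyPO attains it up to a subpolynomial factor.

Our optimality statements are asymptotic and worst-case over tuners with a given footprint, and we have not evaluated the framework empirically. Tuners that maximize an acquisition function over a fine grid may have large footprints. Designing practical acquisition rules with small footprints is a natural next step.

## A Proofs of the Upper Bounds

Throughout this appendix, $\Gamma$ is any rule covering $\mathcal A$. Primes denote quantities on a neighboring dataset $D'$.

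### A.1 Technical Lemmas

The selection step depends only on $a$ and on the finite measure $\nu(y)=\sum_\lambda w(\lambda)\mathbb P[M_\lambda(D)=y]$.

**Lemma A.1.** *Suppose that $a,a'$ are within a factor $e^\Delta$ of each other, and likewise $\nu(y),\nu'(y)$ for every $y$. Then the two output distributions are pointwise within a factor $e^{(2+\theta)\Delta}$.*

*Proof.* Given $\tau$ and no alarm, the numbers of runs returning the different values $y$ are independent $\mathrm{Poisson}(\tau\nu(y))$ variables. Given $\tau$, the output is therefore $y$ with probability $e^{-\tau(a+\nu(>y))}(1-e^{-\tau\nu(y)})$. Since $\mathbb Ee^{-\tau x}=(1+bx)^{-\theta}$,

$$\mathbb P[y]=\theta b\,\nu(y)\int_0^1\big(1+ba+b\nu(>y)+ub\,\nu(y)\big)^{-1-\theta}\,du.$$

Similarly, adding the probabilities of an alarm and of an empty search,

$$\mathbb P[\bot]=\theta ba\int_0^1(1+uba)^{-1-\theta}\,du+\big(1+ba+b\nu(\mathcal Y)\big)^{-\theta}.$$

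Each prefactor changes by at most $e^\Delta$, each integrand by at most $e^{(1+\theta)\Delta}$, and the last term by at most $e^{\theta\Delta}$. ∎

**The coupling.** For the analysis, give every candidate a rate-one Poisson process of runs on $[0,\infty)$. Opening a candidate reveals the part in $[0,H]$. Let $p_{\lambda,q}$ be the probability that a run of $\lambda$ has score $q$. Under either privacy assumption, $p_{\lambda,q}>0$ if and only if $p'_{\lambda,q}>0$, and we consider only such pairs.

By Poisson thinning, the $k$-th run of $\lambda$ with score $q$ has timestamp

$$t_{\lambda,q}=G_{\lambda,q}/p_{\lambda,q},$$

where the $G_{\lambda,q}$ are independent $\mathrm{Gamma}(k,1)$ variables. The seed and these times determine $g$ and $s$. We couple the explorations on $D$ and $D'$ by giving them the same seed and the same $G_{\lambda,q}$.

**Lemma A.2.** *Suppose that $\psi(t'_{\lambda,q})\le\psi(t_{\lambda,q})+\Delta$, with $\Delta\ge0$, whenever $\lambda$ is opened on $D$ and $t_{\lambda,q}\le H$. Then*
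$$\psi(s')\le\psi(s)+\Delta\qquad\text{and}\qquad\psi(g'(\lambda))\le\psi(g(\lambda))+\Delta\quad\text{for all }\lambda\in\Lambda.$$

*Proof.* Let $\lambda_1,\lambda_2,\dots$ be the candidates requested on $D$, in order, including the refused request $\lambda_{F+1}$ if there is one. Each $\lambda_j$ is requested at clock value $g(\lambda_j)$. We prove the claim for these candidates by induction on $j$.

Let $O$ be the set of pairs present when $\lambda_j$ is requested, so that $\lambda_j\in\Gamma(O)$. Each pair in $O$ belongs to an earlier candidate and has $t_{\lambda,q}\le g(\lambda_j)$. Put

$$t^*=\max\Big(\{0\}\cup\{g'(\lambda_i):i<j\}\cup\{t'_{\lambda,q}:(\lambda,q)\in O\}\Big).$$

The hypothesis, the induction hypothesis and the monotonicity of $\psi$ give $\psi(t^*)\le\psi(g(\lambda_j))+\Delta$. It suffices to show that $g'(\lambda_j)\le t^*$.

If $t^*\ge s'$, this holds because $g'\le s'$. Otherwise the clock on $D'$ moves past $t^*$. Before it does, all $\lambda_i$ with $i<j$ have been opened, since $g'(\lambda_i)\le t^*<s'$. Hence $O\subseteq O'(t^*)$, and monotonicity gives $\lambda_j\in\Gamma(O'(t^*))$. Step 2 must therefore open $\lambda_j$ before the clock moves past $t^*$. This completes the induction.

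Next consider $s$. If $s=H$, then $s'\le s$. Otherwise there are $F+1$ requested candidates, each satisfying $\psi(g'(\lambda_j))\le\psi(s)+\Delta$. At least one of them is not opened on $D'$, and for it $g'(\lambda_j)=s'$. In both cases $\psi(s')\le\psi(s)+\Delta$.

Finally, a candidate that is never requested on $D$ has $g(\lambda)=s$ and $g'(\lambda)\le s'$. ∎

**Lemma A.3.** *On every instance the expected number of runs is at most $FH+\theta bF+K/A$. The last term is absent in the truncated version.*

*Proof.* Exploration opens at most $F$ candidates, at expected cost $H$ each. In selection, these candidates cost at most $F\,\mathbb E\tau=\theta bF$. The others cost at most $Ke^{-\psi(s)}\,\mathbb E[\tau e^{-\tau a}]\le K/A$, because $\tau ae^{-\tau a}\le1$. ∎

**Lemma A.4.** *With the parameters of Theorem 1 or Theorem 2, the guarantee (3.1) holds.*

*Proof.* In both cases $\psi=0$ on $[0,t_0]$, $t_0<H$, and $Ae^{-\psi(H)}=\beta/(\theta b)$. We construct a reference execution of $\mathcal A$ with the same seed. Let $E_1$ be the event that each of its first $F$ pairs has $t_{\lambda,q}\le t_0$.

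For Theorem 1, answer each candidate with the earliest run in its Poisson process. The scores of these runs are independent of their standard exponential timestamps. Hence $\mathbb P[E_1^c]\le Fe^{-t_0}=\beta$.

For Theorem 2, answer with separate independent runs. Given the reference history, the next pair has expected time $\sum_qp_{\lambda,q}\cdot k/p_{\lambda,q}\le kS$. Markov's inequality gives $\mathbb P[E_1^c]\le FkS/t_0=\beta$.

Let $E_2$ be the event $|R_H|\le F$, where $R_H$ is formed from the Poisson processes above. By induction, every requested candidate lies in $R_H$. On $E_2$ no request is refused, so $s=H$.

On $E_1\cap E_2$, the covering property and induction show that the first $F+1$ reference candidates, as far as they exist, are opened by time $t_0$. At most $F$ candidates are opened. So the reference execution has at most $F$ steps, and all its candidates receive weight $1$, also in the truncated version.

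Fix $q$. Let $x_j$ be the probability that a run of the $j$-th reference candidate has score at least $q$, and let $X=\sum_jx_j$. Each $x_j$ is determined before the $j$-th reference run. Therefore

$$\mathbb P[q_{\mathcal A}\ge q,\ X\le\beta]\le\mathbb E\sum_jx_j\,\mathbf 1\{x_1+\dots+x_j\le\beta\}\le\beta.$$

Now condition on an outcome in $E_1\cap E_2\cap\{X>\beta\}$. The alarm has probability at most $a\,\mathbb E\tau=\beta$. The probability that there is no alarm and no fresh run reaches $q$ is at most $(1+bX)^{-\theta}\le(b\beta)^{-\theta}=\beta$. Adding the four losses of $\beta$ and $\mathbb P[E_2^c]$ gives (3.1). ∎

### A.2 Proof of Theorem 1

Lemmas A.3 and A.4 give the number of runs and the utility. Under the coupling,

$$|\log t_{\lambda,q}-\log t'_{\lambda,q}|=|\log p_{\lambda,q}-\log p'_{\lambda,q}|\le\varepsilon.$$

Lemma A.2 therefore applies in both directions with $\Delta=\kappa\varepsilon$. Thus $w,w'$ and $a,a'$ are within a factor $e^{\kappa\varepsilon}$, and $\nu,\nu'$ are within a factor $e^{(1+\kappa)\varepsilon}$. Apply Lemma A.1 and average over the coupled variables. ∎

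### A.3 Proof of Theorem 2

Lemmas A.3 and A.4 again give the number of runs and the utility. We prove privacy in three steps.

**Step 1: stability of the weights.** Let an event have probabilities $e^{-u}$ and $e^{-u'}$ under a $\rho$-zCDP algorithm on $D$ and $D'$. Data processing gives $-\alpha u+(\alpha-1)u'\le\alpha(\alpha-1)\rho$ for all $\alpha>1$. If $u'>\rho$, the choice $\alpha=\sqrt{u'/\rho}$ yields $\sqrt u\ge\sqrt{u'}-\sqrt\rho$. The same bound is trivial if $u'\le\rho$. By symmetry, $|\sqrt u-\sqrt{u'}|\le\sqrt\rho$.

For $x\ge0$ we have $|\sqrt{x+u}-\sqrt{x+u'}|\le|\sqrt u-\sqrt{u'}|$. Taking $x=\log G_{\lambda,q}$ shows that

$$|\psi(t_{\lambda,q})-\psi(t'_{\lambda,q})|\le\Delta:=\kappa\sqrt\rho\qquad\text{whenever }G_{\lambda,q}\ge1.$$

Call $\lambda$ *bad on $D$* if some score $q$ has $G_{\lambda,q}\le\min\{1,Hp_{\lambda,q}\}$. Since $\mathbb P[G_{\lambda,q}\le x]\le x^k/k!$, this has probability at most $\sum_qHp_{\lambda,q}/k!=H/k!$.

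Each newly opened candidate is determined by the seed and the variables of previously opened candidates. The same bound therefore holds conditionally at every opening. The probability that either exploration opens a candidate that is bad on its own dataset is at most $2FH/k!\le\delta$.

Outside this event, Lemma A.2 shows that the untruncated weights $w,w'$, and the rates $a,a'$, are within a factor $e^\Delta$. Fix such an outcome.

**Step 2: random search with fixed weights.** Let $U=\Lambda$ in the untruncated version. In the truncated version, let $U=\{\lambda:g(\lambda)<s\text{ or }g'(\lambda)<s'\}$. In both cases $|U|\le2A$. Write $\mathsf S(w,a,D)$ for the law of the selection step on $D$, using the untruncated weights restricted to $U$.

Put $W=\sum_{\lambda\in U}w(\lambda)$, so that $W\le F+2Ae^{-\psi(s)}=F+2a$. For fixed $w$ and $a$, the probability of $\bot$ does not depend on the dataset. Given no alarm, $\tau$ is Gamma with shape $\theta$ and scale $b/(1+ba)$. Given an output other than $\bot$, the number $Z$ of runs is therefore truncated negative binomial with parameters $\theta$ and $\gamma$, where

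$$\frac1\gamma=1+\frac{bW}{1+ba}\le B:=3+bF,\qquad\mathbb EZ=\frac{\theta(1-\gamma)}{\gamma(1-\gamma^\theta)}\le\frac1\gamma.$$

The last inequality uses $\theta\le1$. Each run samples from a fixed mixture of the $M_\lambda$, which is $\rho$-zCDP.

For such runs, Theorem 2 of [3] bounds the order-$\alpha$ Rényi divergence of the best of the $Z$ runs, for all $\alpha,\hat\alpha>1$, by

$$\rho\alpha+(1+\theta)\Big(\rho(\hat\alpha-1)+\frac{\log(1/\gamma)}{\hat\alpha}\Big)+\frac{\log\mathbb EZ}{\alpha-1}.$$

A Rényi bound $r_\alpha$ implies $(r_\alpha+\log(1/\delta)/(\alpha-1),\delta)$-DP [7]. Choose $\hat\alpha=1+\sqrt{(\log B)/\rho}$ and $\alpha=1+\sqrt{\log(B/\delta)/\rho}$. The resulting parameter is at most $\rho+4\sqrt{\rho\log B}+2\sqrt{\rho\log(B/\delta)}\le\varepsilon_0$. Together with Lemma A.1, this gives, for every event $E$,

$$\mathsf S(w,a,D)(E)\le e^{\varepsilon_0}\,\mathsf S(w,a,D')(E)+\delta\le e^{\varepsilon'}\,\mathsf S(w',a',D')(E)+\delta.$$

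If $U$ is empty, all three laws are concentrated on $\bot$ and the display is immediate.

**Step 3: truncation.** The truncated algorithm on $D$ omits at most $F$ members of $U$, each of weight $e^{-\psi(s)}$. Its output differs from that of $\mathsf S(w,a,D)$ only if there is no alarm and one of these members is run. This has probability at most $Fe^{-\psi(s)}\,\mathbb E[\tau e^{-\tau a}]\le F/A=\delta$. The same holds on $D'$.

Averaging over the coupling, the total additive error from the three steps is at most $(3+e^{\varepsilon'})\delta\le4e^{\varepsilon'}\delta$. ∎

## B Proofs of the Optimality Results

We use group privacy. If an algorithm is $(\varepsilon',\delta)$-DP and two datasets differ in $n$ records, then the probabilities $P,P'$ of any event satisfy $P\le e^{n\varepsilon'}(P'+n\delta)$. In the instances below, a run returns only its candidate and its score.

### B.1 Proof of Theorem 3

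**The tuner.** The candidates include *hints* $(i,j,u)\in[\ell]\times[J]\times[r]$ and *targets* $(z,v)\in\{0,1\}^\ell\times[8J]$. These number at most $2^\ell F\le K$. Any remaining candidates always score $0$.

For a matrix $x\in\{0,1\}^{\ell\times J}$, let $z(x)$ be the sum of its columns modulo $2$. The *clean instance* for $x$ ignores the data and behaves as follows.

- Hint $(i,j,u)$ scores $1+x_{ij}$ with probability $1/2$, and $0$ otherwise.
- A target with $z=z(x)$ scores $3$ with probability $1/(2J)$, and $0$ otherwise.
- All other targets score $0$.

The tuner runs every hint. If the scores reveal every entry of a matrix $x$ consistently, it runs the $8J$ targets with $z=z(x)$. It then stops.

On a clean instance the footprint has size at most $J(\ell r+8)\le F$. The tuner sees score $3$ with probability at least $1-F2^{-r}-e^{-4}>0.93$. An emulator therefore outputs score $3$ with probability at least $2/3$. Each run has this score with probability at most $1/(2J)$, so $N\ge J$.

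Let $x$ be uniformly random. Fix a column $j^*$ whose hints receive at most $N/J$ runs in expectation on the clean instance, averaged over $x$.

**A private family close to the clean instance.** In the pure case, let $\xi$ be standard Laplace and $\mu=\varepsilon$. In the concentrated case, let $\xi$ be standard normal and $\mu=\sqrt{2\rho}$. For $D\in\{0,1\}^n$, draw $Y=\mu\sum_iD_i+\xi$. Call the outcome a *signal* if $Y\le0$ and a *decoy* if $Y\ge2n\mu$. This experiment is $\varepsilon$-DP or $\rho$-zCDP, respectively.

Modify the clean instance as follows, using a fresh experiment for each run.

- A hint $(i,j^*,u)$ scores $1+x_{ij^*}$ on a signal, $2-x_{ij^*}$ on a decoy, and $0$ otherwise.
- A target performs the experiment with probability $1/J$. It scores $3$ if $z=z(x)$ and the outcome is a signal, or if $z\ne z(x)$ and the outcome is a decoy. In all other cases it scores $0$.

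These base algorithms inherit the privacy of the experiment. Let $E_x$ be the event that the emulator outputs a run of a target with $z=z(x)$.

**The all-zero dataset.** A signal has probability $1/2$. The decoy probability $p$ is at most $\frac12e^{-2n\varepsilon}$ in the pure case and at most $\frac12e^{-4\rho n^2}$ in the concentrated case. By the choice of $n$, we have $p\le J/(12N)$.

Couple each run with its clean counterpart. A hint in column $j^*$ disagrees with probability $p$, and a target disagrees with probability at most $p/J$. Other runs always agree. Averaged over $x$, the two executions ever disagree with probability at most $p\cdot N/J+(p/J)\cdot N\le1/6$. Hence $E_x$ has average probability at least $2/3-1/6=1/2$.

**The all-one dataset.** Signals and decoys are now equally likely, by symmetry of $\xi$. No run's distribution depends on column $j^*$ of $x$. Given the other columns, $z(x)$ is uniform and independent of the output. Hence $E_x$ has average probability at most $2^{-\ell}$.

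Apply group privacy to $E_x$ for each $x$, and average over $x$. ∎

### B.2 Proof of Corollary 4

For the upper bound, apply Theorem 1 with

$$\beta=\frac1{16},\qquad\theta=\frac1{\sqrt{\log K}},\qquad1+\kappa=\frac c{2+\theta},\qquad m=(K/F)^{1/(1+\kappa)}.$$

For large $K$ we have $\kappa\ge0$. Moreover $Km^{-\kappa}=Fm$, $b=e^{O(\sqrt{\log K})}$ and $m\le(K/F)^{2/c}e^{\sqrt{\log K}}$. This gives the stated bound.

For the lower bound, apply Theorem 3 with $\ell=\lfloor\log_2(K/F)\rfloor$, so that $J=\Omega(F/\log^2K)$. With $\delta=0$ and $\varepsilon'=c\varepsilon$, it gives

$$\frac c2\log\frac{6N}J+c\varepsilon\ \ge\ (\ell-1)\log2\ \ge\ \log\frac K{4F}.$$

Thus $N\ge\frac J6e^{-2\varepsilon}\big(\frac K{4F}\big)^{2/c}$. ∎

### B.3 Proof of Corollary 5

For the upper bound, apply Theorem 2 with $\beta=1/16$, $\theta=1/\sqrt{\log N}$ and $H=N/(2F)$. Use $\delta/C_0$ in place of $\delta$, for a constant $C_0$ chosen below. Then $k=O(L)$, both $\log b$ and $\log t_0$ are $o(\log N)$, and $\log H=(1-o(1))\log N$. The expected number of runs is at most $N$.

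We also have $\log(\theta bA/\beta)\le(1+o(1))L$ and $\varepsilon_0=O(\rho+\sqrt{\rho L})=o(1)$. Hence $\varepsilon'\le(2+o(1))\sqrt\rho\,L/\sqrt{\log N}$. The leading term is bounded and does not depend on $C_0$. We can therefore fix $C_0$ so that $4e^{\varepsilon'}\le C_0$ for large $L$.

For the lower bound, apply Theorem 3 with $\ell=\lfloor\log_2(e^L/F)\rfloor$. Its assumptions hold because $F\ge L^3$ and $\log F=o(L)$. We have $n\le(1+o(1))\sqrt{\log N}/(2\sqrt\rho)=O(L)$, so $2^{-\ell}+n\delta\le e^{-(1-o(1))L}$. Thus $n\varepsilon'\ge(1-o(1))L$, which gives the matching bound. ∎

### B.4 Proof of Theorem 6

A Hamming ball of radius $T/4$ contains at most a fraction $e^{-T/8}$ of $\{0,1\}^T$. A greedy choice therefore gives $K_0$ codewords at pairwise distance at least $T/4$. The candidates are $T$ hints and $K_0$ targets. The tuner runs all hints, finds a nearest codeword, and runs the corresponding target.

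Put $u_0=\sqrt{50\log(10K_0)/T}\le1$, and for $D\in\{0,1\}^n$ let $u(D)=\min\{u_0,\varepsilon\sum_jD_j\}$. In family $i$, hint $j$ returns the $j$-th bit of codeword $i$ with probability $1/(1+e^{-u(D)})$, and the opposite bit otherwise. Target $i$ always scores $2$, and the other targets score $0$. The logarithm of each hint probability is $1$-Lipschitz in $u$, so the family is $\varepsilon$-DP.

On the all-one dataset, each hint is correct with probability at least $1/2+u_0/5$. By Hoeffding's inequality, a given wrong codeword is at least as close as the right one with probability at most $e^{-Tu_0^2/50}=1/(10K_0)$. The tuner thus sees score $2$ with probability at least $0.9$, and an emulator outputs it with probability at least $1/2$.

On the all-zero dataset, the hints are uniform bits. Until it runs target $i$, the emulator behaves exactly as on the instance with uniform hints and all targets scoring $0$. It makes at most $N$ runs in expectation on that instance. For some $i$, it therefore runs target $i$ with probability at most $N/K_0$. Group privacy in family $i$ gives the claim. ∎

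## C Proofs of the Footprint Bounds

### C.1 Proof of Proposition 7

Let $U$ be the footprint for the sets $Q_\lambda$. On a fixed instance it depends only on the seed. Put $x=T\log S+\log(T/\beta)$.

Given the seed variables of earlier steps, at most $S^{j-1}$ histories can precede step $j$. For each of them, $\min_\lambda E_{j,\lambda}/\pi_j(\lambda\mid h)$ is standard exponential. With probability at least $1-\beta$, all these minima, over all steps, are at most $x$.

In that case every $(j,\lambda)\in U$ satisfies $E_{j,\lambda}\le xC\bar\pi_j(\lambda)$. The expected number of pairs satisfying this inequality is at most $xCT$. Markov's inequality gives $\mathbb P[|U|>F]\le2\beta$.

Given a seed with $|U|\le F$, the probability that one of the Poisson runs of a member of $U$ falls outside its set $Q_\lambda$ is at most $FH\zeta$. If none does, then $R_H\subseteq U$. ∎

### C.2 Proof of Proposition 8

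As $O$ grows, $u_v^+$ is nondecreasing, while $u_v^-$ and $z$ are nonincreasing. So $\Gamma$ is a rule.

Suppose that the tuner splits $v$ after history $h$. Every candidate lies in a frontier cell whose bound is at most $u_v$, so $z(h)\le u_v=u_v^+(h)$. This inequality persists as the history grows. All strict ancestors of a frontier cell have been split, so $\Gamma$ covers the tuner.

Call a score *typical* if $|q-f(\lambda)|\le\eta$. By the reproducing property and the Cauchy–Schwarz inequality,

$$\Big|f(\lambda)-\sum_{x\in X_v}\omega_{v,x}(\lambda)f(x)\Big|\le B_f\sigma_v(\lambda).$$

Typical scores therefore give $|\mu_v-f|\le e_v$ on $v$. If all scores in $O$ are typical, then $u_v^-(O)\ge f_v^*$ and $u_v^+(O)\le f_v^*+2e_v$ for every cell. The first inequality gives $z(O)\ge f^*$, and the second then gives $\Gamma(O)\subseteq U$. Hence $R_H\subseteq U$, except with probability at most $|U|H\zeta$.

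For the same reason, the tuner stays in $U$ and sees only typical scores, except with probability at most $|U|\zeta$. In that case some frontier cell always has bound at least $f^*$. The final leaf $\{\lambda\}$ has the largest bound, which equals $q_\lambda+\eta$. So $q_{\mathcal A}\ge f^*-\eta$, and (3.1) completes the proof. ∎
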